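# DETECTING PHASE TRANSITION BEFORE THE GIBBS SAMPLER HAS MIXED

Claude

*Autonomous unpublished manuscript*

The rate function of a Gibbs measure can be estimated from the frequencies of rare blocks in one exact sample of side $n$. We ask how long the Gibbs sampler must run before its output can replace that sample. We treat finite state, finite range, translation invariant interactions in dimension $d\ge2$, and the continuous time sampler with an arbitrary start. For every interaction, the estimator is consistent in probability for all run lengths outside a set of Lebesgue measure $n^{o(1)}$, although mixing may take $\exp(cn^{d-1})$ sweeps. For attractive interactions, at any temperature, any run length tending to infinity is enough.

*Key words and phrases.* Gibbs measures, Gibbs sampler, phase transition, large deviations, logarithmic Sobolev inequalities.

## 1. Introduction

A large sample from one phase of a Markov random field contains small regions in all the other phases. Comets (1994, 1997) turned this fact into a statistical procedure. A window with volume of order $\ln n$ is moved through the box $\Lambda_n=[-n,n]^d$, and one counts the positions where the average of an observable $f$ exceeds a level $y$. These counts estimate the rate function $I_f(y)$, and coexistence of stationary phases appears as a flat bottom of the estimate.

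The theory assumes an exact sample. The experiments in Comets (1997), like most experiments on Markov fields, use the Gibbs sampler instead. Phase transition is precisely the situation in which the two differ. For the low temperature Ising model with free or periodic boundary conditions, mixing takes at least $\exp(cn^{d-1})$ sweeps [Thomas (1989), Martinelli (1999)]. Moreover the procedure relies on windows whose frequency is a negative power of $n$, some of them in a phase which the chain as a whole has never visited. It is natural to ask how many sweeps are needed for these frequencies to be right.

Two kinds of results bear on the question. The decrease of free energy [Holley (1971)] shows that an unmixed chain approximately satisfies the local equilibrium equations. Quantitative versions, with algorithmic and statistical applications, are due to Liu, Mohanty, Raghavendra, Rajaraman and Wu (2024) and Jayakumar, Lokhov, Misra and Vuffray (2024). After $T$ sweeps the free energy argument leaves an additive error which is a power of $1/T$. This error swamps the frequencies in question unless $T$ is a power of $n$. Multiplicative estimates follow from hypercontractivity and its reverse form [Diaconis and Saloff-Coste (1996), Mossel, Oleszkiewicz and Sen (2013)], but they need functional inequalities which are not uniform in the volume when phases coexist. Large deviations of the dynamics were studied in space-time by Dai Pra (1993, 1994), and at a fixed time by van Enter, Fernández, den Hollander and Redig (2010). Their rate functions are dynamical ones.

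We show that the equilibrium rate function emerges long before equilibrium. For every finite range interaction, any number of sweeps tending to infinity excludes a false flat bottom. The estimator is moreover consistent for all run lengths outside a set of total measure $n^{o(1)}$. For attractive interactions, such as the Ising model at any temperature and field, it is consistent as soon as the run length tends to infinity, however slowly. The last fact comes from a bound of independent interest. For an attractive interaction and any $\delta>0$, a number of sweeps which does not depend on the cube $\Lambda$ gives every configuration its Gibbs probability within a factor $e^{\delta|\Lambda|}$, from every start.

Sections 2 and 3 contain the definitions and the main result. Section 4 collects the tools. We bound the transition probabilities in Section 5, and we deduce the main result in Section 6. Section 7 shows in what sense the number of sweeps cannot be reduced.

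## 2. Markov random fields and the Gibbs sampler

Let $d\ge2$, let $\mathscr X_0$ be a finite set and let $\mathscr X=\mathscr X_0^{\mathbb Z^d}$, with shifts $\theta_i$. The interaction $\phi:\mathscr X\to\mathbb R$ depends on the coordinates in a finite set $V\ni0$ of diameter at most $r$ in the supremum norm. For finite $B\subset\mathbb Z^d$ and $z\in\mathscr X$, put

$$\pi_B^z(a)=Z_B(z)^{-1}\exp\sum_{i:\,(i+V)\cap B\ne\varnothing}\phi(\theta_i(a\vee z)),\qquad a\in\mathscr X_0^B,$$

where $a\vee z$ equals $a$ on $B$ and $z$ elsewhere. We write $\mathscr G_s$ for the set of stationary fields with these conditional distributions.

The letters $C,C_0,C_1,\dots$ and $\kappa$ denote positive constants depending only on $d$, $r$, $|\mathscr X_0|$ and an upper bound for $\max|\phi|$. The value of $C$ may change from line to line. All one site conditional probabilities are at least $\kappa$. Hence the marginal of $\pi^z_B$ on any $k$ sites has atoms at least $\kappa^k$. If $z$ and $z'$ differ at $k$ sites within distance $r$ of $B$, then

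$$\pi_B^{z}\le e^{Ck}\,\pi_B^{z'}.\tag{2.1}$$

For $B=\Lambda_l$ we always have $k\le Cl^{d-1}$.

Let $\mu_n$ be the Gibbs distribution on $\Lambda_n$, with a fixed or periodic boundary condition. In the *Gibbs sampler* $(X_T)_{T\ge0}$, each site carries an independent Poisson clock of rate 1. When the clock rings, the spin is redrawn from its conditional law under $\mu_n$. A unit of time is a *sweep*. The boundary condition and the initial configuration are arbitrary and may change with $n$.

We single out two classes of interactions.

We call $\phi$ *attractive* if $\mathscr X_0$ can be totally ordered at each site so that every $\pi^z_{\{i\}}$ is stochastically nondecreasing in $z$. One can then drive all chains by the same clocks and uniform variables so that the order is preserved [Liggett (1985)].

We say that $\phi$ has a *single Bernoulli phase* if $\mathscr G_s=\{P\}$ and $P$ is a factor of an i.i.d. field.

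EXAMPLE. The Ising model $\phi(x)=\beta x_0\sum_{k=1}^dx_{e_k}+hx_0$ is attractive for all $\beta\ge0$ and $h$. So is the antiferromagnet, after reversing the order on odd sites. The ferromagnetic Potts model has a single Bernoulli phase whenever its Gibbs measure is unique [Häggström, Jonasson and Lyons (2002)].

## 3. Estimating the rate function from a short run

Let $f$ depend on the coordinates in a finite set $W\ni0$. Its rate function $I_f$, recalled in (4.3), is convex and lower semicontinuous. It vanishes exactly on the interval $A_f=\{\int f\,dQ;\ Q\in\mathscr G_s\}$.

Fix $t>0$ and integers $l=l(n)$ with $|\Lambda_l|\sim t^{-1}\ln|\Lambda_n|$. Stop the sampler after $T_n$ sweeps. Let $m_n$ be the number of sites $i$ with $i+\Lambda_l+W\subset\Lambda_n$, and let $M_n'(y)$ be the number of those for which

$$|\Lambda_l|^{-1}\sum_{j\in i+\Lambda_l}f(\theta_jX_{T_n})\ge y.$$

With $M_n=(M_n'\vee1)\wedge(m_n-1)$, the estimator is

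$$\hat I_n(y)=-\frac1{|\Lambda_l|}\ln\left\{\frac{M_n(y)}{m_n}\Big[1-\frac{M_n(y)}{m_n}\Big]\right\}.$$

For an exact sample, Theorem 3.1 of Comets (1997) gives the limit $\min\{I_f(y),t\}$ off the boundary of the domain of $I_f$. The corresponding property of the sampler is:

$$\hat I_n(y)\to\min\{I_f(y),t\}\ \text{ in probability, for all local } f\text{ and all }y\notin\partial\operatorname{Dom}I_f.\tag{3.1}$$

We say that $\liminf\xi_n\ge c$ in probability if $\mathbb P(\xi_n<c-\delta)\to0$ for all $\delta>0$, and similarly for $\limsup$. The constant $C_t$ may also depend on $t$.

**THEOREM 3.1.** *Let $\phi$ be any interaction as in Section 2.*

(i) *If $T_n\to\infty$, then $\liminf\hat I_n(y)\ge\min\{I_f(y),t\}$ in probability, for all local $f$ and all real $y$.*

(ii) *There are sets $B_n\subset[0,\infty)$, whose Lebesgue measure satisfies*

$$\operatorname{Leb}(B_n)\le n^{\,C_t(\ln\ln n)^{-1/(d-1)}}$$

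*for large $n$, such that* (3.1) *holds whenever $T_n\notin B_n$.*

(iii) *If $\phi$ is attractive, or has a single Bernoulli phase, then* (3.1) *holds whenever $T_n\to\infty$.*

The set $B_n$ depends on $\phi$, $l$, the boundary condition and the start, but not on $f$ or $y$. There is no need to know it. By (ii), it suffices to draw $T_n$ independently of the run, uniformly from an interval much longer than $\operatorname{Leb}(B_n)$. With such a random stopping time, $n^{o(1)}$ sweeps are enough for every interaction.

To detect phase transition one needs only the bottom of the curve, and then the exceptional set is smaller.

**THEOREM 3.2.** *For any $\phi$ there are sets $B_n'\subset[0,\infty)$, with $\operatorname{Leb}(B_n')\le\exp\{C_t(\ln n)^{1-1/d}\}$ for large $n$, with the following property. If $T_n\notin B_n'$, then for every local $f$, in probability, $\hat I_n(y)\to0$ when $y$ is interior to $A_f$, and $\hat I_n(y)$ stays bounded away from $0$ when $y\notin A_f$.*

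The condition $T_n\to\infty$ in Theorem 3.1(iii) cannot be weakened (Proposition 7.1). We do not know whether it suffices for all interactions. For instance, the low temperature Potts model with three or more colors is covered by (i) and (ii), but not by (iii).

## 4. Entropy and relaxation in a box

From now on $\Lambda=\Lambda_l$, $v=|\Lambda|$ and $\pi^z=\pi^z_\Lambda$. Elements of $\mathscr X_0^\Lambda$ are called *patterns*, and translates of $\Lambda$ inside $\Lambda_n$ are called *windows*.

For a stationary field $Q$ with entropy rate $H(Q)$, let

$$I(Q)=p(\phi)-H(Q)-\int\phi\,dQ,\tag{4.1}$$

where $p(\phi)=\lim v^{-1}\ln Z_\Lambda(z)$, uniformly in $z$. The functional $I$ is nonnegative and lower semicontinuous, and its zero set is $\mathscr G_s$. Fix a constant configuration $\bar z$. The empirical field of a pattern $a$ is $R_a=v^{-1}\sum_{j\in\Lambda}\delta_{\theta_j(a\vee\bar z)}$. For a set $A$ of fields, let $I(A)$ be the infimum of $I$ over its stationary elements. Then, uniformly in $z$,

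$$-I(\mathring A)\le\liminf_{l\to\infty}v^{-1}\ln\pi^z(R_a\in A)\le\limsup_{l\to\infty}v^{-1}\ln\pi^z(R_a\in A)\le-I(\bar A),\tag{4.2}$$

and

$$I_f(y)=\inf\Big\{I(Q);\ \int f\,dQ=y\Big\}.\tag{4.3}$$

See Georgii (1988) and Sections 4 and 5 of Comets (1997).

For a Gibbs distribution $\pi$ on a finite set of sites, let $E_i$ and $\operatorname{Var}_i$ be the conditional mean and variance given the spins off $i$. The sampler has generator $\mathscr L=\sum_i(E_i-1)$ and Dirichlet form $\mathscr E(g)=\sum_i\pi(\operatorname{Var}_ig)$. Write $\operatorname{Ent}(u)=\pi(u\ln u)-\pi(u)\ln\pi(u)$, and let $\pi_*$ be the smallest atom of $\pi$. We use three standard inequalities [Diaconis and Saloff-Coste (1996), Section 2 and the Appendix]. For $u>0$ and $\alpha>1$,

$$\pi(u^{\alpha-1}\mathscr Lu)\le-\frac{4(\alpha-1)}{\alpha^2}\mathscr E(u^{\alpha/2}),\qquad \pi(\ln u\,\mathscr Lu)\le-4\mathscr E(\sqrt u),\tag{4.4}$$

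and for every $g$,

$$\operatorname{Ent}(g^2)\le\{2+\ln(1/\pi_*)\}\operatorname{Var}(g).\tag{4.5}$$

The next lemma is well known for Ising spins [Schonmann (1994), Martinelli (1999)]. We recall the canonical path argument, which applies to any alphabet.

**LEMMA 4.1.** *There is $C_0$ such that, with $\tau_L=\exp(C_0L^{d-1})$, for every box $B$ with at most $L$ sites on each side and every $z$, the measure $\pi_B^z$ satisfies*

$$\operatorname{Var}(g)\le\tau_L\mathscr E(g),\qquad\operatorname{Ent}(g^2)\le\tau_L\mathscr E(g).$$

PROOF. Write $\pi=\pi^z_B$. Transform $a$ into $b$ one site at a time, in lexicographic order. Just before site $i$ is changed, the configuration $w$ equals $b$ before $i$ and $a$ from $i$ on. Let $\tilde w$ be defined in the same way with $a$ and $b$ exchanged. For fixed $i$, the map $(a,b)\mapsto(w,\tilde w)$ is a bijection. At most $CL^{d-1}$ interaction terms meet both parts of $B$, so $\pi(a)\pi(b)\le e^{CL^{d-1}}\pi(w)\pi(\tilde w)$. Let $w^{i,c}$ be $w$ with the spin at $i$ replaced by $c$. The Cauchy–Schwarz inequality gives

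$$\operatorname{Var}(g)\le\frac{|B|}2e^{CL^{d-1}}\sum_{i,w,c}\pi(w)\{g(w)-g(w^{i,c})\}^2\le\kappa^{-1}|B|e^{CL^{d-1}}\mathscr E(g).$$

The second inequality follows from (4.5). □

We enlarge $C_0$ so that $\tau_L\ge L$ and $\kappa^{-L^d}e^{-\tau_L}\le1/(2L)$ for all $L\ge2$.

Given $L\ge2$, cut each side of $\Lambda$ into alternating runs of $L$ and $r$ sites, starting with a run of $L$. Let $\Gamma$ be the set of sites having some coordinate in one of the runs of $r$. Then $|\Gamma|\le drv/L$. The corridor $\Gamma$ separates the rest of $\Lambda$ into boxes with sides at most $L$, and no interaction term meets two of them.

**LEMMA 4.2.** (i) *Under $\pi^z$,*

$$\operatorname{Ent}(g^2)\le\tau_L\mathscr E(g)+C(v/L)\,\pi^z(g^2).\tag{4.6}$$

(ii) *Run the sampler for $\pi^z$ from any pattern, ignoring the clocks on $\Gamma$. At any time $s\ge\tau_L^2$, its law on $\Lambda\setminus\Gamma$ is within a factor $e^{Cv/L}$ of the marginal of $\pi^z$.*

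PROOF. Given the spins on $\Gamma$, the measure $\pi^z$ is a product over the boxes. By Lemma 4.1 and tensorization of entropy, the mean conditional entropy of $g^2$ is at most $\tau_L\mathscr E(g)$. The remaining part of $\operatorname{Ent}(g^2)$ is the entropy of a function of the spins on $\Gamma$ with mean $\pi^z(g^2)$. It is at most $\pi^z(g^2)|\Gamma|\ln(1/\kappa)$. This proves (i).

In (ii) the boxes evolve independently. In each of them, the density with respect to equilibrium differs from 1 by at most $\kappa^{-L^d}e^{-s/\tau_L}\le1/(2L)$. There are at most $v$ boxes, so the law is within a factor $e^{v/L}$ of a conditional law of $\pi^z$ given the spins on $\Gamma$. Now apply (2.1). □

Finally, we use the fact that a finite valued factor $P$ of an i.i.d. field is *finitely determined* [Ornstein and Weiss (1987)]. This means that for each $\delta>0$, every ergodic field $Q$ close enough to $P$, both weakly and in entropy rate, has a stationary coupling with $P$ in which the spins at the origin differ with probability at most $\delta$.

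## 5. Transition probabilities on the scale of the volume

Let $K^z_T(a,b)$ be the transition probability of the sampler in $\Lambda$ with boundary condition $z$. For $T\ge3$, put

$$\varepsilon(T)=(\ln T)^{-1/(d-1)}.$$

**THEOREM 5.1.** *The following bounds hold for all $z$ and all patterns $a,b$.*

(i) *For every interaction, every $l$ and every $T\ge3$,*

$$K_T^z(a,b)\le\pi^z(b)\exp\{C\varepsilon(T)v\}.$$

(ii) *If $\phi$ is attractive, then for every $l$ and every $T\ge3$,*

$$K_T^z(a,b)\ge\pi^z(b)\exp\{-C\varepsilon(T)^{1/3}v\}.$$

(iii) *If $\phi$ has a single Bernoulli phase, then for every $\delta>0$ there are $T_0$ and $l_0$ such that $K_T^z(a,b)\ge\pi^z(b)e^{-\delta v}$ for $T\ge T_0$ and $l\ge l_0$.*

We need two lemmas. The first uses the method of Gross (1975), in the form for defective inequalities due to Davies and Simon (1984). It also allows the spins around the window to evolve.

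**LEMMA 5.1.** *Let $L\ge2$ and $T\ge\tau_L^2$. For every window, pattern $b$ and $z$,*

$$\mathbb P(X_T\text{ shows }b\text{ in the window})\le\pi^z(b)\exp\{Cv/L+C\tau_L^2\,l^{d-1}\}.$$

*Moreover $K_T^z(a,b)\le\pi^z(b)e^{Cv/L}$.*

PROOF. By the Markov property we may take $T=\tau_L^2$. Identify the window with $\Lambda$ and write $\pi=\pi^z$. Let $u_s$ be the density with respect to $\pi$ of the law of the pattern at time $s$. It is positive for $s>0$.

Consider the probability that an update of $X_s$ at $i\in\Lambda$ produces the pattern $b$. If $i+\Lambda_r\subset\Lambda$, it equals $\pi(b)E_iu_s(b)$. For the other $Cl^{d-1}$ sites, it is at most the probability that $X_s$ agrees with $b$ on $\Lambda\setminus\{i\}$, which is at most $\kappa^{-1}\pi(b)E_iu_s(b)$. Hence

$$\partial_su_s\le\mathscr Lu_s+\kappa^{-1}\sum_{i:\,i+\Lambda_r\not\subset\Lambda}E_iu_s.\tag{5.1}$$

Let $\alpha=\alpha(s)=1+L^{-1}e^{4s/\tau_L}$, so that $\alpha'\tau_L=4(\alpha-1)$. With norms taken in $L^\alpha(\pi)$,

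$$\frac d{ds}\ln\|u_s\|_\alpha=\frac{\alpha'}{\alpha^2}\,\frac{\operatorname{Ent}(u_s^\alpha)}{\pi(u_s^\alpha)}+\frac{\pi(u_s^{\alpha-1}\partial_su_s)}{\pi(u_s^\alpha)}.$$

Apply (4.6) to the first term. Apply (5.1) and (4.4) to the second, together with Hölder's inequality $\pi(u^{\alpha-1}E_iu)\le\pi(u^\alpha)$. The Dirichlet forms cancel, and we obtain

$$\frac d{ds}\ln\|u_s\|_\alpha\le\frac{\alpha'}{\alpha^2}\,\frac{Cv}L+Cl^{d-1}.$$

The integral of $\alpha'/\alpha^2$ is at most 1. At time 0,

$$\|u_0\|_{1+1/L}\le\|u_0\|_\infty^{1/L}\le\kappa^{-v/L}.$$

At time $T$ we have $\alpha\ge L$, so $\|u_T\|_\infty\le\kappa^{-v/L}\|u_T\|_\alpha$. This proves the first bound. For the chain $K^z$ the sum in (5.1) is absent, which gives the second. □

For lower bounds, we run one chain from $a$ and another from $b$, and reverse the second. The two need not meet. It is enough that they can be brought close at a small exponential cost. Let $D$ denote the Hamming distance.

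**LEMMA 5.2.** *Let $0<\delta\le1$. Suppose that a law $\rho$ on pairs of patterns satisfies $\rho(D)\le\delta v$, and that its marginals satisfy*

$$\rho_1\le e^{\delta v}K_s^z(a,\cdot),\qquad\rho_2\le e^{\delta v}K_s^z(b,\cdot).$$

*Then*

$$K^z_{2s+\delta}(a,b)\ge\pi^z(b)\exp\{-\delta v\,[3+\ln(1/\kappa\delta)]\}.$$

PROOF. We omit $z$. To pass from $w$ to $w'$ in time $\delta$, it suffices that each site of disagreement ring once and take the right value, and that no other site ring. Thus

$$K_\delta(w,w')\ge e^{-\delta v}(\kappa\delta)^{D(w,w')}.\tag{5.2}$$

By reversibility, and since $\rho_1(w)\ge\rho(w,w')$,

$$\frac{K_{2s+\delta}(a,b)}{\pi(b)}=\sum_{w,w'}K_s(a,w)K_\delta(w,w')\frac{K_s(b,w')}{\pi(w')}\ge e^{-2\delta v}\sum_{w,w'}\rho(w,w')K_\delta(w,w')\frac{\rho_2(w')}{\pi(w')}.$$

Apply Jensen's inequality under $\rho$. The mean of $\ln(\rho_2/\pi)$ is a relative entropy, hence nonnegative, and (5.2) bounds the mean of $\ln K_\delta$. □

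PROOF OF THEOREM 5.1. For bounded $T$, (i) follows from $\pi^z\ge\kappa^v$, and (ii) follows from (5.2) with $\delta=1$, applied to the last sweep. So let $T$ be large, let $L$ be the largest integer with $3\tau_L^2\le T$, and put $s=\tau_L^2$. Then $1/L\le C\varepsilon(T)$, and Lemma 5.1 gives (i). Note also that a lower bound which holds at some time for all $a$ holds at all later times.

(ii) Let $S(w)$ be the sum over $i\in\Lambda$ of the rank of $w_i$, so that $0\le S\le|\mathscr X_0|v$. Couple monotonically the chains $X^a,X^b,X^+,X^-$ started from $a$, $b$, the largest pattern and the smallest pattern. Add the chain $Y$ which starts from the largest pattern and ignores the clocks on $\Gamma$. Then $X^a$ and $X^b$ lie between $X^-$ and $X^+$, and $X^+\le Y$.

Put $\eta=L^{-1/2}$. The spins on $\Gamma$ contribute at most $Cv/L$ to $S$. Hence Lemma 4.2(ii) gives

$$Z:=\mathbb E\,e^{-\eta S(X^+_s)}\ge\mathbb E\,e^{-\eta S(Y_s)}\ge e^{-Cv/L}\pi^z(e^{-\eta S}),$$

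while Lemma 5.1 gives

$$\mathbb E\,e^{-\eta S(X_s^-)}\le e^{Cv/L}\pi^z(e^{-\eta S}).$$

Let $\tilde{\mathbb P}$ have density $Z^{-1}e^{-\eta S(X_s^+)}$ with respect to $\mathbb P$. This density is at most $e^{\eta|\mathscr X_0|v}$. The last two displays show that

$$\tilde{\mathbb E}\,e^{\eta\{S(X_s^+)-S(X_s^-)\}}=Z^{-1}\,\mathbb E\,e^{-\eta S(X_s^-)}\le e^{Cv/L}.$$

By Jensen's inequality,

$$\tilde{\mathbb E}\,D(X_s^a,X_s^b)\le\tilde{\mathbb E}\{S(X_s^+)-S(X_s^-)\}\le CvL^{-1/2}.$$

Lemma 5.2 therefore applies to the law of $(X_s^a,X_s^b)$ under $\tilde{\mathbb P}$, with $\delta=CL^{-1/2}\le1$. Since $2s+\delta\le T$ and $\delta[3+\ln(1/\kappa\delta)]\le CL^{-1/3}$, this proves (ii).

(iii) Fix $\delta\in(0,1/2]$, and let $\nu=K_s^z(a,\cdot)$, where $s$ is now a large constant. Tile $\mathbb Z^d$ by translates of $\Lambda$, with a uniformly distributed offset $\xi$, and fill the tiles independently with law $\nu$. The resulting field $Y$ has a stationary ergodic law $Q$, whose entropy rate is $v^{-1}$ times the entropy of $\nu$. By (4.1) and (i),

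$$I(Q)=v^{-1}\sum_w\nu(w)\ln\frac{\nu(w)}{\pi^z(w)}+o(1)\le C\varepsilon(s)+o(1)$$

as $l\to\infty$, uniformly in $a$ and $z$. The compact level sets of $I$ shrink to $\{P\}$. So for large $s$ and $l$, the field $Q$ is weakly close to $P$, and by (4.1) it is also close in entropy rate. Hence there is a stationary coupling of $Y$ with a field $Y'$ of law $P$ such that $\mathbb P(Y_0\ne Y_0')\le\delta$.

Take $\xi$ and $Y'$ conditionally independent given $Y$, so that the triple is stationary. Given $\xi=0$, the law of $Y'$ is absolutely continuous with respect to $P$ and invariant under $(2l+1)\mathbb Z^d$. Since $P$ is mixing, this law is $P$. By stationarity,

$$\sum_{i\in\Lambda}\mathbb P(Y_i\ne Y_i'\mid\xi=0)=v\,\mathbb P(Y_0\ne Y_0')\le\delta v.$$

Thus $K^z_s(a,\cdot)$ can be coupled with the marginal of $P$ on $\Lambda$ at mean distance at most $\delta v$. The same holds for $K_s^z(b,\cdot)$. Compose the two couplings and apply Lemma 5.2 with $2\delta$. As $\delta$ is arbitrary, (iii) follows. □

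## 6. Frequencies in the output of the sampler

For a set $A$ of fields, let $N_n(A)$ be the number of windows in which $X_{T_n}$ shows a pattern $a$ with $R_a\in A$. Let

$$J_n=\{i\in(4l+1)\mathbb Z^d;\ i+\Lambda_{2l}\subset\Lambda_n\},$$

and let $N_n^\circ(A)\le N_n(A)$ count only the windows centered in $J_n$. We take $n$ so large that $l\ge r$ and $|J_n|\ge|\Lambda_n|/(Cv)$. The cubes $i+\Lambda_{l+r}$, $i\in J_n$, are then disjoint. The following is the counterpart for the sampler of Theorem 5.1 in Comets (1997).

**THEOREM 6.1.** *If $T_n\to\infty$ and $A$ is closed, then in probability*

$$\limsup_{n\to\infty}\frac{\ln\{N_n(A)+1\}}{\ln|\Lambda_n|}\le(1-t^{-1}I(A))^+.\tag{6.1}$$

*There are sets $B_n$, bounded in measure as in Theorem* 3.1(ii), *such that if $T_n\notin B_n$, then $T_n\to\infty$ and for every open $A$, in probability,*

$$\liminf_{n\to\infty}\frac{\ln\{N_n^\circ(A)+1\}}{\ln|\Lambda_n|}\ge(1-t^{-1}I(A))^+.\tag{6.2}$$

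*For the interactions of Theorem* 3.1(iii), *the bound* (6.2) *holds whenever $T_n\to\infty$.*

The first lemma deals with the last $s$ sweeps of the run, and the second with all the earlier ones.

**LEMMA 6.1.** *Let $E$ be a set of patterns, let $0<s\le T$, and put $g(x)=K^x_s(x_\Lambda,E)$. Given $X_{T-s}$, the number of windows centered in $J_n$ in which $X_T$ shows a pattern of $E$ is at least a sum of independent Bernoulli variables with total mean*

$$e^{-s|\Lambda_{l+r}\setminus\Lambda|}\sum_{i\in J_n}g(\theta_iX_{T-s}).\tag{6.3}$$

PROOF. For $i\in J_n$, consider the event that no clock rings in $i+(\Lambda_{l+r}\setminus\Lambda)$ during $[T-s,T]$ and that the final pattern in $i+\Lambda$ lies in $E$. Given $X_{T-s}$, it depends only on the clocks and updates in $i+\Lambda_{l+r}$. Its conditional probability is the $i$th term of (6.3). □

Now let $u_T$ be the density of the law of $X_T$ with respect to $\mu_n$, and let

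$$F(T)=|\Lambda_n|^{-1}\mathscr E(\sqrt{u_T}),$$

with the Dirichlet form of $\mu_n$. By (4.4), $\operatorname{Ent}(u_T)$ decreases at rate at least $4|\Lambda_n|F(T)$. Its initial value is at most $|\Lambda_n|\ln(1/\kappa)$. This gives Holley's free energy bound

$$\int_0^\infty F(T)\,dT\le C.\tag{6.4}$$

**LEMMA 6.2.** *Let $G$ be a function of the spins in $\Lambda_{l+r}$, with values in $[0,1]$. Assume that $\sum_a\pi^z(a)G(a\vee z)\ge\gamma>0$ for all $z$, and put $\bar G=|J_n|^{-1}\sum_{i\in J_n}G\circ\theta_i$. Then*

$$\mathbb P\{\bar G(X_T)\le\gamma/4\}\le\frac4\gamma\,e^{C_1l^{d-1}}\sqrt{F(T)}+\frac8{\gamma^2|J_n|}.$$

PROOF. Write $u=u_T$, $\nu=u\mu_n$ and $G_i=G\circ\theta_i$. Let $\Pi_i$ and $\mathbb V_i$ be the conditional mean and variance under $\mu_n$ given the spins outside $i+\Lambda$. Comparing $u$ with a conditionally independent copy $u'$, and factoring $u-u'=(\sqrt u-\sqrt{u'})(\sqrt u+\sqrt{u'})$, we get

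$$e_i:=\mu_n|u-\Pi_iu|\le3\,\mu_n(\mathbb V_i\sqrt u)^{1/2}.$$

The windows are disjoint, so Lemma 4.1 gives $\sum_{i\in J_n}\mu_n(\mathbb V_i\sqrt u)\le\tau_{2l+1}|\Lambda_n|F(T)$. Therefore the average $\bar e$ of the $e_i$ over $J_n$ is at most $e^{C_1l^{d-1}}\sqrt{F(T)}$.

Let $\psi=(1-2\bar G/\gamma)^+$. Changing the spins in one of these windows changes $\psi$ by at most $2/(\gamma|J_n|)$. Since $\gamma\le\Pi_iG_i\le1$,

$$\nu(\psi G_i)\ge\nu(\Pi_i(\psi G_i))-e_i\ge\gamma\,\nu(\psi)-\frac2{\gamma|J_n|}-e_i.$$

Average over $i$, and note that $\psi\bar G\le\gamma\psi/2$. This yields

$$\frac\gamma2\,\nu(\psi)\le\bar e+\frac2{\gamma|J_n|}.$$

Finally, $\psi\ge1/2$ when $\bar G\le\gamma/4$. □

Lemma 6.2 has an additive error, so it says nothing directly about very rare patterns. The upper bound of Theorem 5.1 removes this difficulty. No starting pattern is much more likely than average to produce a given rare event. Hence a fair share of the production must come from starting patterns which are not very rare, and the lemma applies to these.

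PROOF OF THEOREM 6.1. Let $E=\{a;\ R_a\in A\}$, and recall that $v\sim t^{-1}\ln|\Lambda_n|$.

*Upper bound.* Fix $L$. For large $n$, Lemma 5.1 gives

$$\mathbb E N_n(A)\le|\Lambda_n|\,\pi^{\bar z}(E)\,e^{Cv/L+o(v)}.$$

Since $L$ is arbitrary, (4.2) and Markov's inequality give (6.1).

*Lower bound.* We may assume that $I(A)<t$. A sum of independent Bernoulli variables whose mean tends to infinity exceeds half its mean with probability tending to 1. By Lemma 6.1 and (4.2), it is thus enough to find, for every $\delta>0$, times $s\le T_n$ with $s=o(l)$ such that

$$\mathbb P\Big\{\sum_{i\in J_n}g(\theta_iX_{T_n-s})\ge|J_n|\,\pi^{\bar z}(E)\,e^{-\delta v}\Big\}\to1.\tag{6.5}$$

If $\phi$ is attractive or has a single Bernoulli phase, Theorem 5.1 and (2.1) provide a constant $s$ such that $g\ge\pi^{\bar z}(E)e^{-\delta v}$ everywhere, for large $l$. Then (6.5) holds whenever $T_n\to\infty$.

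For a general interaction, take $s=\sqrt l$. By Theorem 5.1(i) and (2.1), there is $C_2$ such that

$$g\le\pi^{\bar z}(E)\,e^{C_2\varepsilon(l)v}.$$

Since $\pi^z$ is invariant for $K_s^z$, we also have, after enlarging $C_2$,

$$\sum_a\pi^z(a)g(a\vee z)=\pi^z(E)\ge\pi^{\bar z}(E)\,e^{-C_2\varepsilon(l)v}.$$

So Lemma 6.2 applies with

$$G=\frac{g}{\pi^{\bar z}(E)\,e^{C_2\varepsilon(l)v}},\qquad\gamma=e^{-2C_2\varepsilon(l)v}.$$

The number $\gamma$ does not depend on $E$. Define

$$B_n=[0,s]\cup\{T>s;\ F(T-s)>\gamma^4\}.$$

By (6.4), $\operatorname{Leb}(B_n)\le s+C\gamma^{-4}$. This is the announced bound, because $v\sim dt^{-1}\ln n$ and $\ln l\sim d^{-1}\ln\ln n$.

If $T_n\notin B_n$, then $T_n\to\infty$, and

$$\mathbb P\{\bar G(X_{T_n-s})\le\gamma/4\}\le4\gamma e^{C_1l^{d-1}}+\frac8{\gamma^2|J_n|}.$$

The right side tends to 0, since $l^{d-1}=o(\varepsilon(l)v)$ and $\gamma=n^{-o(1)}$. On the complementary event, the sum in (6.5) is at least $\frac14|J_n|\pi^{\bar z}(E)e^{-C_2\varepsilon(l)v}$. As $\varepsilon(l)\to0$, (6.5) follows. □

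PROOF OF THEOREM 3.1. The window averages defining $M_n'$ differ from $\int f\,dR_a$ by $O(1/l)$. Write $Qf=\int f\,dQ$. For $\delta>0$ and large $n$,

$$\begin{aligned}N_n^\circ\{Qf>y+\delta\}&\le M_n'(y)\le N_n\{Qf\ge y-\delta\},\\ N_n^\circ\{Qf<y-\delta\}&\le m_n-M_n'(y)\le N_n\{Qf\le y+\delta\}.\end{aligned}\tag{6.6}$$

Let $I^+(y)=\inf_{y'\ge y}I_f(y')$ and $I^-(y)=\inf_{y'\le y}I_f(y')$. By convexity, one of these numbers is 0 and the other is $I_f(y)$. Both functions are lower semicontinuous, and they are continuous off $\partial\operatorname{Dom}I_f$.

Apply (6.1) to (6.6) and let $\delta\to0$. Since $\ln m_n\sim tv$, we get in probability

$$\liminf\Big[-\frac1v\ln\frac{M_n(y)}{m_n}\Big]\ge I^+(y)\wedge t,\qquad\liminf\Big[-\frac1v\ln\Big(1-\frac{M_n(y)}{m_n}\Big)\Big]\ge I^-(y)\wedge t.$$

Adding these proves (i). When (6.2) holds and $y\notin\partial\operatorname{Dom}I_f$, the left inequalities in (6.6) give the matching upper bounds. This proves (ii) and (iii). □

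PROOF OF THEOREM 3.2. Let $y$ be interior to $A_f$. Choose $Q\in\mathscr G_s$ and $\delta>0$ with $Qf>y+2\delta$, and let $E=\{a;\ R_af>y+\delta\}$. Since $f$ is bounded, $Q(E)$ is bounded away from 0 for large $l$. Now $Q(E)$ is an average of the numbers $\pi^z(E)$. By (2.1), for large $l$,

$$\pi^z(E)\ge\gamma:=e^{-C_3l^{d-1}}\quad\text{for all }z,$$

where $C_3\ge C_1$ does not depend on $f$ or $y$. Put

$$B_n'=[0,l]\cup\{T;\ F(T)>\gamma^6\}.$$

By (6.4), this set has the required measure. For $T_n\notin B_n'$, Lemma 6.2 with $G=\mathbf 1_E$ shows that $M_n'(y)\ge\gamma|J_n|/4=m_ne^{-o(v)}$ with probability tending to 1. The same argument applies to $m_n-M_n'(y)$, so $\hat I_n(y)\to0$. The statement for $y\notin A_f$ follows from Theorem 3.1(i). □

## 7. Runs which are too short

We first show that a bounded number of sweeps is not enough, even in the attractive case.

**PROPOSITION 7.1.** *For the Ising model with $\beta\ge0$, plus boundary condition and all spins initially plus,* (3.1) *holds if and only if $T_n\to\infty$.*

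PROOF. Only necessity remains to be shown. Suppose that $T_n\le T$ along a subsequence. Let $f(x)=x_0$, $y_0=\max A_f$ and $y_1=y_0+\kappa e^{-T}$.

Couple the sampler above a stationary copy, whose spins have mean at least $y_0$. With probability at least $\kappa e^{-T}$, a given spin is initially minus in the copy and is not updated by time $T_n$. So every spin of $X_{T_n}$ has mean at least $y_0+2\kappa e^{-T}$. In particular $-1<y_0<y_1<1$, and

$$\mathbb E\,M_n'(y_1)/m_n\ge\kappa e^{-T}/2.$$

Hence, with probability bounded away from 0, the ratio $M_n(y_1)/m_n$ is bounded away from 0. On this event $\hat I_n(y_0)\ge\hat I_n(y_1)-o(1)$, because $M_n(y_0)\ge M_n(y_1)$. Since $I_f(y_0)=0<I_f(y_1)$, this contradicts (3.1). □

For monotone observables, the error due to stopping early can be bounded more precisely. Write $\bar f(a)=R_af$, and let $\bar f_T$ be its value at time $T$ in a window $i+\Lambda$ with $i+\Lambda_{l+r}\subset\Lambda_n$.

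**PROPOSITION 7.2.** (i) *Let $\phi$ be attractive, with the same order at every site, and let $f$ be local and nondecreasing. There is a constant $C_f$, depending also on $f$, such that for all $T\ge3$, $y$ and $z$, with $\eta=C_f\{\varepsilon(T)+1/l\}$,*

$$e^{-\eta v}\,\pi^z(\bar f\ge y+\eta)\le\mathbb P(\bar f_T\ge y)\le e^{\eta v}\,\pi^z(\bar f\ge y-\eta).$$

*The same bounds hold for $-f$.*

(ii) *Consider the Ising model with $\beta$ large and fixed, minus boundary condition, all spins initially minus, and $f(x)=x_0$. There are $c>0$ and $T_0$ such that, for $T\ge T_0$ and $h=c\,\varepsilon(T)$,*

$$\mathbb P(\bar f_T\le-c)\ge c,\qquad\pi^z(\bar f\le-c/2)\le\exp\{-c^2\varepsilon(T)v+Cl^{d-1}\}.$$

PROOF. (i) For bounded $T$ the claim is trivial if $C_f$ is large. Otherwise let $L$ be the largest integer with $\tau_L^2\le T$. The pattern in the window lies between two chains. They start from the largest and the smallest pattern, and keep these extreme values on $\Gamma$ and outside the window. By Lemma 4.2(ii) and (2.1), the law of each on $\Lambda\setminus\Gamma$ at time $T$ is within a factor $\exp\{Cv/L+Cl^{d-1}\}$ of the marginal of $\pi^z$. Changing the spins on $\Gamma$ changes $\bar f$ by $O(1/L)$. Since $\bar f$ is monotone, the bounds follow.

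(ii) Schonmann (1994) proved that for large $\beta$ there is $\lambda_1>0$ with the following property. If $h\downarrow0$ and $T\to\infty$ with $\limsup h^{d-1}\ln T<\lambda_1$, then the infinite volume dynamics started from all minus converges locally in law to the minus phase at zero field. Let $-m^*<0$ be the magnetization of that phase.

Choose $c\le m^*/4$ with $c^{d-1}<\lambda_1$. Our sampler lies below the infinite volume dynamics, so $\mathbb E\bar f_T\le-2c$ for large $T$. Since $\bar f_T\ge-1$, the first bound follows. For the second, reverse all the spins in $\Lambda$. This gives

$$\pi^z(a)\le\exp\{2hv\bar f(a)+Cl^{d-1}\}\,\pi^z(-a),$$

and we sum over the patterns with $\bar f(a)\le-c/2$. □

By (i), after $\exp(l^{d-1})$ sweeps the error due to the sampler is of order $1/l$, like the error (2.1) due to the boundary of the window. By (ii), the order $\varepsilon(T)$ cannot be improved uniformly over bounded interactions. If $T$ is large but $\ln T=o(l^{d-1})$, there is an Ising model with a unique phase whose sampler shows metastable windows with probability bounded away from 0, although their equilibrium cost is far above surface order. Thus, for monotone observables of attractive models, matching the accuracy $1/l$ uniformly in the interaction takes a number of sweeps whose logarithm is of order $(\ln n)^{1-1/d}$.

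## REFERENCES

COMETS, F. (1994). Erdős–Rényi laws for Gibbs measures. *Comm. Math. Phys.* **162** 353–369.

COMETS, F. (1997). Detecting phase transition for Gibbs measures. *Ann. Appl. Probab.* **7** 545–563.

DAI PRA, P. (1993). Large deviations and stationary measures for interacting particle systems. *Stochastic Process. Appl.* **48** 9–30.

DAI PRA, P. (1994). Detecting non-ergodicity in continuous-time spin systems. *J. Statist. Phys.* **76** 1247–1265.

DAVIES, E. B. and SIMON, B. (1984). Ultracontractivity and the heat kernel for Schrödinger operators and Dirichlet Laplacians. *J. Funct. Anal.* **59** 335–395.

DIACONIS, P. and SALOFF-COSTE, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* **6** 695–750.

GEORGII, H.-O. (1988). *Gibbs Measures and Phase Transitions*. De Gruyter, Berlin.

GROSS, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* **97** 1061–1083.

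HÄGGSTRÖM, O., JONASSON, J. and LYONS, R. (2002). Coupling and Bernoullicity in random-cluster and Potts models. *Bernoulli* **8** 275–294.

HOLLEY, R. (1971). Free energy in a Markovian model of a lattice spin system. *Comm. Math. Phys.* **23** 87–99.

JAYAKUMAR, A., LOKHOV, A. Y., MISRA, S. and VUFFRAY, M. (2024). Discrete distributions are learnable from metastable samples. arXiv:2410.13800.

LIGGETT, T. M. (1985). *Interacting Particle Systems*. Springer, New York.

LIU, K., MOHANTY, S., RAGHAVENDRA, P., RAJARAMAN, A. and WU, D. X. (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.

MARTINELLI, F. (1999). Lectures on Glauber dynamics for discrete spin models. *Lecture Notes in Math.* **1717** 93–191. Springer, Berlin.

MOSSEL, E., OLESZKIEWICZ, K. and SEN, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* **23** 1062–1097.

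ORNSTEIN, D. S. and WEISS, B. (1987). Entropy and isomorphism theorems for actions of amenable groups. *J. Analyse Math.* **48** 1–141.

SCHONMANN, R. H. (1994). Slow droplet-driven relaxation of stochastic Ising models in the vicinity of the phase coexistence region. *Comm. Math. Phys.* **161** 1–49.

THOMAS, L. E. (1989). Bound on the mass gap for finite volume stochastic Ising models at low temperature. *Comm. Math. Phys.* **126** 1–11.

VAN ENTER, A. C. D., FERNÁNDEZ, R., DEN HOLLANDER, F. and REDIG, F. (2010). A large-deviation view on dynamical Gibbs-non-Gibbs transitions. *Moscow Math. J.* **10** 687–711.
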